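\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\I}{\mathbf{I}}
\DeclareMathOperator{\vecc}{vec}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Covariance Estimation for Matrix-valued Data:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A separable and bandable covariance can be estimated by banding or tapering the
sample covariance and taking the nearest Kronecker product. We give a short moment
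proof of the convergence rate that Zhang, Shen and Kong stated for this estimator,
using no concentration inequality for quadratic forms. Their statement needs a
correction: for general sub-Gaussian data it is false, because no estimator has
worst-case normalized risk of smaller order than $1/n$. Under their hypotheses we
prove their bound with $1/n$ added, which recovers it in every regime where it is
true. We prove it unchanged under a variance condition that is weaker than the tail
inequality used in their proof. The same argument gives the minimax rate for
sub-Gaussian data with entrywise decaying covariance factors, for all matrix sizes.
\end{abstract}

\section{Introduction}
Measurements on a spatial grid, or at several sites over several times, are
naturally recorded as a $p\times q$ matrix $X$. The covariance of $\vecc(X)$ has on
the order of $p^2q^2$ entries, too many to estimate from a small sample without
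further structure. One useful structure is decay away from the diagonal, which is
exploited by banding \citep{BL} and tapering \citep{CZZ}. Another is separability,
meaning that the covariance is a Kronecker product $\Sigma_2^*\otimes\Sigma_1^*$.
\citet*{ZSK}, hereafter ZSK, combined the two. Their main theorem, the first theorem
in Section 3.2.1 of the revised version of their paper, bounds the Frobenius risk of
the resulting estimator for sub-Gaussian data.

The usual analysis starts from the rearrangement of \citet{VLP}, which turns a
Kronecker product into a rank one matrix. It then seeks a sharp bound on the spectral
norm of the rearranged noise, which is a supremum of quadratic forms. Without
banding, this was done by \citet{TH} for Gaussian data and by \citet{PR} under an
exponential moment assumption on quadratic forms. ZSK follow this route. They apply a
Hanson--Wright type inequality and Bernstein's inequality on nets of banded matrices,
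integrate the tail in three regimes, and adapt the argument to the sample mean and to
the taper. More recently, \citet*{SCQ} studied bandable tensor covariances without
separability, using a different estimator.

In this paper, we observe that a sharp bound on that spectral norm is not needed.
Unless the noise is as large as half the signal, the error of a rank one
approximation is controlled by the action of the noise on two \emph{fixed} vectors,
and this is a variance computation. The exceptional event is handled by a crude trace
moment, for which it suffices to bound a single observation. The second and fourth
moments already give the rate of ZSK. Banding, tapering and the sample mean are
treated together, and the only tail estimate is the textbook one for the norm of a
submatrix of $X$.

We do not prove the theorem of ZSK exactly as printed, because in that form it is
false. The quadratic form inequality it relies on fails for general sub-Gaussian
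vectors, and the stated rate can lie below a minimax lower bound of order $1/n$. We
show that this term is all that is missing. We also show that it can be dropped for
every distribution that does satisfy the inequality.

Several ingredients are borrowed. Our perturbation lemma rests on the second-order
flatness of the set of low-rank matrices \citep[Lemma 4.1]{WCCL}. Related
perturbation results appear in \citet{VCR} and in \citet{CZ}, whose bound ZSK use for
the individual factors. The trace computation is the classical moment method, and
reflects the type 2 property of Schatten classes \citep{TJ}. The lower bounds use the
methods of Le Cam and Assouad, with a hypercube as in \citet{CZZ} and ZSK. We prove
each of these in the form we need.

Section \ref{sec:method} recalls the estimators, Section \ref{sec:theory} states the
results, and Section \ref{sec:disc} discusses their scope. All proofs are in the
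Supplementary File that follows the references.

\medskip\noindent{\bf Notation}: We write $\|\cdot\|$ for the Euclidean norm,
$\|\cdot\|_2$ and $\|\cdot\|_\F$ for the spectral and Frobenius norms,
$\langle A,B\rangle=\tr(A^\T B)$, $\circ$ for the entrywise product, $\I(\cdot)$ for an
indicator, and $a\wedge b=\min\{a,b\}$. The constants in $\precsim$, $\succsim$ and
$\asymp$ may depend on the fixed model parameters and on a moment order $r$, but never
on $n$, $p$, $q$ or the bandwidths.

\section{Methodology}\label{sec:method}
Let $X_1,\dots,X_n$ be independent copies of $X\in\RR^{p\times q}$, where $\vecc(X)$ has
covariance $\Sigma^*=\Sigma_2^*\otimes\Sigma_1^*$ with
$\Sigma_1^*\in\RR^{p\times p}$ and $\Sigma_2^*\in\RR^{q\times q}$. Let $\bar X$ be the
sample mean and
$\hat\Sigma=n^{-1}\sum_i\vecc(X_i-\bar X)\vecc(X_i-\bar X)^\T$.

Fix integer bandwidths $k_1\le 2p$ and $k_2\le 2q$; larger values give no new
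estimators. For $a=1,2$, put $h_a=k_a$ for banding and $h_a=\lfloor k_a/2\rfloor$ for
tapering, and suppose that $h_a\ge1$. In both cases the weight matrices
$W_1\in\RR^{p\times p}$ and $W_2\in\RR^{q\times q}$ are
\[
W_a(l,m)=\begin{cases}
1,&|l-m|\le h_a,\\
2-|l-m|/h_a,&h_a<|l-m|\le k_a,\\
0,&|l-m|>k_a.
\end{cases}
\]
Since $k_a\le 3h_a$, all weights lie in $[-1,1]$. The estimator of ZSK is
$\hat\Sigma_2\otimes\hat\Sigma_1$, where
\begin{equation}\label{eq:est}
(\hat\Sigma_1,\hat\Sigma_2)\in\argmin_{\Sigma_1,\Sigma_2}
\big\|\hat\Sigma\circ(W_2\otimes W_1)-\Sigma_2\otimes\Sigma_1\big\|_\F^2 .
\end{equation}
Their banded estimator can also be defined by fitting banded factors to $\hat\Sigma$.
Such a fit solves \eqref{eq:est}, because deleting the entries of the factors outside
the bands cannot increase the loss in \eqref{eq:est}. Our results hold for any choice
of minimizer, and concern the risk
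\[
R=\frac1{pq}\,\E\big\|\hat\Sigma_2\otimes\hat\Sigma_1-\Sigma^*\big\|_\F^2 .
\]

\section{Theoretical Results}\label{sec:theory}
\subsection{Notation}
Fix $\alpha,C_0,C_1>0$ and $0<\varepsilon_0<1$. Among the covariance matrices
$[\sigma_{lm}]$ with eigenvalues in $[\varepsilon_0,1/\varepsilon_0]$, consider the
classes of \citet{BL} and \citet{CZZ},
\begin{align*}
\mathcal F(\varepsilon_0,\alpha)&:\quad
\max_l\sum_{m:|l-m|>k}|\sigma_{lm}|\le C_0k^{-\alpha}\ \text{ for all }k\ge1,\\
\mathcal M(\varepsilon_0,\alpha)&:\quad
|\sigma_{lm}|\le C_1|l-m|^{-\alpha-1}\ \text{ for all }l\ne m .
\end{align*}
We assume either that $\Sigma_a^*\in\mathcal F(\varepsilon_0,\alpha_a)$ for $a=1,2$, and
put $\tilde\alpha_a=2\alpha_a$, or that
$\Sigma_a^*\in\mathcal M(\varepsilon_0,\alpha_a)$ for $a=1,2$, and put
$\tilde\alpha_a=2\alpha_a+1$. Define
\[
\nu=\frac{k_1}{qn}+\frac{k_2}{pn},\qquad
b=\I(h_1<p-1)\,k_1^{-\tilde\alpha_1}+\I(h_2<q-1)\,k_2^{-\tilde\alpha_2},
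\]
\[
\Psi=\begin{cases}
\nu+b,&pk_1+qk_2\precsim n,\\[4pt]
\dfrac{k_1k_2}{n}\wedge\Big(\dfrac{pk_1^2}{qn^2}+\dfrac{qk_2^2}{pn^2}\Big)+b,
&\text{otherwise}.
\end{cases}
\]
With $x=\vecc(X-\E X)$, we distinguish two scenarios.

\medskip\noindent{\bf Scenario (i):} The vector $x$ is sub-Gaussian, that is, for a
fixed $K$,
\begin{equation}\label{eq:sg}
\E\exp(y^\T x)\le\exp(K^2\|y\|^2/2)\quad\text{for all }y\in\RR^{pq}.
\end{equation}
ZSK assume that $\Pr(|y^\T x|>t)\le e^{-\rho t^2}$ for unit vectors $y$ and $t>0$. This
implies \eqref{eq:sg} with $K^2$ an absolute multiple of $1/\rho$
\citep[Proposition 2.5.2]{V}. Their theorem asserts that $R\precsim\Psi$ under this
assumption.

\medskip\noindent{\bf Scenario (ii):} In addition to \eqref{eq:sg}, for a fixed $\kappa$,
\begin{equation}\label{eq:var}
\Var\{x^\T(V\otimes U)x\}\le\kappa\|U\|_\F^2\|V\|_\F^2
\quad\text{for all }U\in\RR^{p\times p},\ V\in\RR^{q\times q}.
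\end{equation}
This covers Gaussian data and, more generally, $x=(\Sigma^*)^{1/2}z$ where $z$ has
independent standardized sub-Gaussian coordinates.

\subsection{Main Results}
\subsubsection{Convergence Rate of the Estimators}
\begin{theorem}\label{T:main}
For both the banded and the tapering estimator,
\[
R\precsim\Psi+\frac1n\ \text{ under Scenario (i)},\qquad
R\precsim\Psi\ \text{ under Scenario (ii)}.
\]
\end{theorem}
Theorem \ref{T:main} follows from the cases $r=1$ and $r=2$ of a single inequality,
which has no division into regimes.
\begin{theorem}\label{T:r}
Let $\gamma=n^{-1}$ under Scenario (i) and $\gamma=n^{-2}$ under Scenario (ii). For
every fixed integer $r\ge1$,
\begin{equation}\label{eq:r}
R\precsim\nu+b+\gamma+\frac{k_1k_2}{n}\Big(\nu+\frac1n\Big)^{r-1}.
\end{equation}
\end{theorem}

\subsubsection{Overall Lower Bound}
Among the laws of $X$ with $\Sigma_a^*\in\mathcal M(\varepsilon_0,\alpha_a)$, let
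$\mathcal P$ consist of those satisfying the tail assumption of ZSK with a fixed
$\rho\le1/4$, and let $\mathcal G$ consist of the Gaussian ones. For either class,
$R^*(\cdot)$ denotes the infimum over all estimators $S$ of the largest value of
$(pq)^{-1}\E\|S-\Sigma^*\|_\F^2$ on the class. Put
\[
\varphi_1=\frac{p\wedge(nq)^{1/(2\alpha_1+2)}}{nq},\qquad
\varphi_2=\frac{q\wedge(np)^{1/(2\alpha_2+2)}}{np}.
\]
\begin{theorem}\label{T:low}
For all $n,p,q$, the following hold.

\emph{(a)} $R^*(\mathcal P)\succsim1/n$. This bound already holds for two laws whose
factors are multiples of the identity, so it applies to the classes $\mathcal F$ as
well.

\emph{(b)} $R^*(\mathcal P)\wedge R^*(\mathcal G)\succsim\varphi_1+\varphi_2$.
\end{theorem}
Part (b) is the lower bound of ZSK, and we include a short proof of it. Part (a)
contradicts their upper bound.

\begin{remark}
Take $\alpha_1=\alpha_2=2$, $n=j^3$, $p=q=j^2$ and $k_1=k_2=j$, with $j\to\infty$. Then
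$pk_1+qk_2=2n$ and $\Psi\asymp n^{-4/3}$, whereas every estimator has worst-case risk
$\succsim n^{-1}$. In general, Theorems \ref{T:main} and \ref{T:low}(a) show that, along
any sequence of $(n,p,q,k_1,k_2)$, the bound $R\precsim\Psi$ holds uniformly over the
sub-Gaussian class \emph{if and only if} $\Psi\succsim1/n$.
\end{remark}

\begin{remark}\label{rm:hw}
ZSK quote from \citet[Corollary 2.8]{Z} that a centered isotropic sub-Gaussian vector
$z\in\RR^d$ satisfies
\begin{equation}\label{eq:hw}
\Pr\big(|z^\T Mz-\tr M|\ge t\big)\le
2\exp\Big\{-c\Big(\frac{t^2}{\|M\|_\F^2}\wedge\frac{t}{\|M\|_\F}\Big)\Big\}
\end{equation}
for all $M$, with $c$ depending only on the sub-Gaussian constant. The standard example
of a sub-Gaussian vector whose norm does not concentrate refutes this. Let $z$ be $0$
or $N(0,2I_d)$ with equal probabilities, and let $M=I_d/\sqrt d$. Then $\|M\|_\F=1$, but
$z^\T Mz-\tr M=-\sqrt d$ with probability $1/2$.

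If \eqref{eq:hw} does hold for $z=(\Sigma^*)^{-1/2}x$, then integrating it with
$M=(\Sigma^*)^{1/2}(V\otimes U)(\Sigma^*)^{1/2}$ gives \eqref{eq:var}. Thus Scenario (ii)
contains every distribution for which this step of the original proof is justified.
\end{remark}

\subsection{Additional Theoretical Results}
ZSK ask whether their estimators remain optimal for large $p$ and $q$. A higher moment
in Theorem \ref{T:r} answers this question for the sub-Gaussian class.
\begin{corollary}\label{C}
For all $n,p,q$, we have $R^*(\mathcal P)\asymp n^{-1}+\varphi_1+\varphi_2$. If
$p\wedge q\precsim n$, then $R^*(\mathcal G)\asymp\varphi_1+\varphi_2$. Both rates are
attained by the banded and the tapering estimator with
\[
k_1=2\min\{p,\lceil(nq)^{1/(2\alpha_1+2)}\rceil,n^2\},\qquad
k_2=2\min\{q,\lceil(np)^{1/(2\alpha_2+2)}\rceil,n^2\}.
\]
\end{corollary}

\section{Discussion}\label{sec:disc}
A rate faster than $1/n$ requires averaging over the rows and columns within each
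observation. Sub-Gaussian tails do not guarantee such averaging, since all entries of
an observation may share one random scale, which the sample reveals only $n$ times.
Condition \eqref{eq:var} rules this out, and it enters our proof in a single variance
computation.

The bound $R\precsim k_1k_2/n+b$ that ZSK prove under finite fourth moments does not
use \eqref{eq:hw} and is unaffected; see Remark \ref{rm:four}. Their theorem on
truncated estimators for heavy-tailed data does use \eqref{eq:hw}, and we make no claim
about it here.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}\Large\bf Supplementary File\end{center}

\section{Notation}
The estimator is unchanged by a translation of the data, so we assume $\E X=0$. Let
$\xi:\RR^{pq\times pq}\to\RR^{p^2\times q^2}$ be the reordering of entries for which
$\xi(V\otimes U)=\vecc(U)\vecc(V)^\T$. It preserves the Frobenius norm. Define
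\[
Z(X)=\xi\big[\{\vecc(X)\vecc(X)^\T\}\circ(W_2\otimes W_1)\big].
\]
The entry of $Z(X)$ in row $(l,m)$ and column $(s,t)$ is
$W_1(l,m)W_2(s,t)X_{ls}X_{mt}$. Hence
\begin{equation}\label{eq:action}
Z(X)\vecc(V)=\vecc\big[W_1\circ\{X(W_2\circ V)X^\T\}\big],\qquad V\in\RR^{q\times q}.
\end{equation}
With $A_a=W_a\circ\Sigma_a^*$, write
\[
\Theta=\E Z(X)=\xi(A_2\otimes A_1)=\sigma uv^\T,\qquad\|u\|=\|v\|=1 .
\]
The diagonal entries of $A_a$ are at least $\varepsilon_0$, so
$\sigma=\|A_1\|_\F\|A_2\|_\F\ge\varepsilon_0^2\sqrt{pq}$. By \eqref{eq:est}, the matrix
$\hat\Theta=\xi(\hat\Sigma_2\otimes\hat\Sigma_1)$ is nearest to $\Theta+N$ in Frobenius
norm among the matrices of rank at most one, where
\[
N=\bar Y-H,\qquad\bar Y=\frac1n\sum_{i=1}^nY_i,\qquad Y_i=Z(X_i)-\Theta,\qquad
H=\frac1nZ(\sqrt n\,\bar X).
\]
Finally, put $\Delta=pq+pk_1+qk_2$, so that $\Delta/(npq)=\nu+1/n$.

\section{Lemmas and their Proofs}
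The first lemma is deterministic and holds for any matrix $N$.
\begin{lemma}\label{L:det}
With $L=\|Nv\|+\|N^\T u\|$,
\[
\|\hat\Theta-\Theta\|_\F\le4L+2\|N\|_2\,\I(\|N\|_2>\sigma/2).
\]
\end{lemma}
\begin{proof}
Let $D=\hat\Theta-\Theta$, $P=I-uu^\T$ and $Q=I-vv^\T$, and put $\delta=\|D\|_\F$ and
$w=\|PDQ\|_\F$. The matrix $PDQ=P\hat\Theta Q$ has rank at most one, and
$N-PNQ=uu^\T N+PNvv^\T$ has Frobenius norm at most $L$. Expanding
$\|N-D\|_\F^2\le\|N\|_\F^2$ therefore gives
\begin{equation}\label{eq:basic}
\delta^2\le2\langle N,D\rangle=2\langle N-PNQ,D\rangle+2\langle N,PDQ\rangle
\le2L\delta+2\|N\|_2\,w .
\end{equation}
As $w\le\delta$, we always have $\delta\le2L+2\|N\|_2$.

Now write $\hat\Theta=yz^\T$. Then $|u^\T\hat\Theta v|\,w=\|PDv\|\,\|QD^\T u\|$, since both
sides equal $|u^\T y|\,|v^\T z|\,\|Py\|\,\|Qz\|$. Because
$\sigma=u^\T\hat\Theta v-u^\T Dv$,
\[
\sigma w\le\|PDv\|\,\|QD^\T u\|+|u^\T Dv|\,w\le\delta^2/2 ,
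\]
where the last step holds because the squares of the four factors add up to
$\delta^2$. If $\|N\|_2\le\sigma/2$, then \eqref{eq:basic} yields
$\delta^2\le2L\delta+\delta^2/2$, that is, $\delta\le4L$.
\end{proof}

The second lemma concerns a single observation.
\begin{lemma}\label{L:one}
If a centered random matrix $X\in\RR^{p\times q}$ satisfies \eqref{eq:sg}, then for every
fixed $r\ge1$,
\[
\E\|Z(X)\|_\F^{2r}\precsim(pqk_1k_2)^r,\qquad\E\|Z(X)\|_2^{2r}\precsim\Delta^r .
\]
\end{lemma}
\begin{proof}
The matrix $Z(X)$ has at most $9pqk_1k_2$ entries with nonzero weight, each with bounded
moments of every fixed order. Minkowski's inequality gives the first bound.

For the second, recall the standard estimate for a fixed $d_1\times d_2$ submatrix $B$ of
$X$ \citep[Sections 4.2 and 4.4]{V}. The two unit spheres have $1/4$-nets of sizes at
most $9^{d_1}$ and $9^{d_2}$, and $\|B\|_2\le2\max y^\T Bz$ over these nets. Each $y^\T Bz$
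is linear in $X$, so \eqref{eq:sg} gives
$\Pr(\|B\|_2^2>t)\le9^{d_1+d_2}e^{-t/(8K^2)}$. Thus, with $C=8K^2\log9$,
\begin{equation}\label{eq:sub}
\|B\|_2^2\le C(d_1+d_2)+\zeta(B),\quad\text{where }\zeta(B)\ge0\text{ and }
\Pr\{\zeta(B)>t\}\le e^{-t/(8K^2)} .
\end{equation}

Transposing $X$ and exchanging the weights transposes $Z(X)$, so we may assume $p\ge q$.
Let $x_l^\T$ be the $l$th row of $X$, and let $B_l$ consist of the rows $m$ with
$|m-l|\le k_1$, of which there are at most $3k_1$. If $\|V\|_\F\le1$, then
$\sum_l\|V^\T x_l\|^2=\|XV\|_\F^2\le\|X\|_2^2$. Summing over rows and using \eqref{eq:sub},
\[
\|W_1\circ(XVX^\T)\|_\F^2\le\sum_{l=1}^p\|B_l\|_2^2\,\|V^\T x_l\|^2
\le C(3k_1+q)\|X\|_2^2+\sum_{l=1}^p\zeta(B_l)\|x_l\|^2 .
\]
The right side does not involve $V$. By \eqref{eq:action} and
$\|W_2\circ V\|_\F\le\|V\|_\F$, it bounds $\|Z(X)\|_2^2$. By \eqref{eq:sub}, the $L^{2r}$
norms of $\|X\|_2^2$, $\zeta(B_l)$ and $\|x_l\|^2$ are $\precsim p$, $\precsim1$ and
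$\precsim q$, respectively. The $L^r$ norm of the right side is therefore
$\precsim(k_1+q)p+pq\precsim\Delta$.
\end{proof}

\section{Proof of Theorems}
\subsection{Proof of Theorem \ref{T:r}}
The bounds of Lemma \ref{L:one} hold for $Y_i$ by the triangle and Jensen inequalities.
They also hold for $nH$, since $\sqrt n\,\bar X$ satisfies \eqref{eq:sg} with the same $K$.
Bounding the indicator in Lemma \ref{L:det} by $(2\|N\|_2/\sigma)^{r-1}$ and using
$\sigma^2\succsim pq$, we obtain
\begin{equation}\label{eq:three}
R\precsim\frac{\|A_2\otimes A_1-\Sigma^*\|_\F^2}{pq}+\frac{\E L^2}{pq}
+\frac{\E\|N\|_2^{2r}}{(pq)^r}.
\end{equation}
We take the three terms in turn.

\medskip\noindent{\bf Step 1 (bias).}
The $(l,m)$ entry of $A_a-\Sigma_a^*$ vanishes if $|l-m|\le h_a$, and otherwise is at
most twice the corresponding entry of $\Sigma_a^*$ in absolute value. Each row thus has
squared norm at most $4(C_0h_a^{-\alpha_a})^2$ in the class $\mathcal F$, and at most
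$8C_1^2\sum_{j>h_a}j^{-2\alpha_a-2}$ in the class $\mathcal M$. In both cases this is
$\precsim k_a^{-\tilde\alpha_a}$. Moreover, $A_1=\Sigma_1^*$ if $h_1\ge p-1$, and
$A_2=\Sigma_2^*$ if $h_2\ge q-1$. Since
\[
A_2\otimes A_1-\Sigma^*=A_2\otimes(A_1-\Sigma_1^*)+(A_2-\Sigma_2^*)\otimes\Sigma_1^*,
\]
with $\|A_2\|_\F^2\precsim q$ and $\|\Sigma_1^*\|_\F^2\precsim p$, the first term of
\eqref{eq:three} is $\precsim b$.

\medskip\noindent{\bf Step 2 (two fixed directions).}
The $Y_i$ are independent and centered, and $\E\|H\|_2^2\precsim\Delta/n^2$. Hence
\[
\E L^2\precsim\frac{\E\|Y_1v\|^2+\E\|Y_1^\T u\|^2}{n}+\frac{\Delta}{n^2}.
\]
Under Scenario (i), the first numerator is $\precsim\Delta$ by Lemma \ref{L:one}. Under
Scenario (ii), write $v=\vecc(V)$. Coordinate $(l,m)$ of $Z(X)v$ is
$W_1(l,m)\,x^\T\{(W_2\circ V)\otimes e_le_m^\T\}x$, where the $e_l$ are the standard basis
vectors. Its variance is at most $\kappa$ by \eqref{eq:var}, and it vanishes unless
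$|l-m|\le k_1$. So $\E\|Y_1v\|^2\le3\kappa pk_1$, and likewise
$\E\|Y_1^\T u\|^2\le3\kappa qk_2$. In either scenario the second term of \eqref{eq:three} is
$\precsim\nu+\gamma$.

\medskip\noindent{\bf Step 3 (a trace moment).}
We have
\[
\E\|\bar Y\|_2^{2r}\le\E\tr\{(\bar Y\bar Y^\T)^r\}
=n^{-2r}\sum_{i_1,\dots,i_{2r}}\E\tr\big(Y_{i_1}Y_{i_2}^\T\cdots Y_{i_{2r-1}}Y_{i_{2r}}^\T\big).
\]
A term vanishes if some index occurs exactly once. Every other term has at most $r$
distinct indices, so there are at most $r^{2r}n^r$ of them. Each trace is at most
$\|Y_{i_1}\|_\F\|Y_{i_2}\|_\F\prod_{j\ge3}\|Y_{i_j}\|_2$ in absolute value. By H\"older's
inequality and Lemma \ref{L:one}, this product has expectation
$\precsim pqk_1k_2\Delta^{r-1}$. The same bound holds for the expectation of
$\|nH\|_2^{2r}\le\|nH\|_\F^2\|nH\|_2^{2r-2}$. Therefore
\[
\frac{\E\|N\|_2^{2r}}{(pq)^r}\precsim\frac{pqk_1k_2\Delta^{r-1}}{(npq)^r}
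=\frac{k_1k_2}{n}\Big(\nu+\frac1n\Big)^{r-1}.
\]
Together with \eqref{eq:three}, the three steps prove \eqref{eq:r}.\qed

\begin{remark}\label{rm:four}
The first inequality in \eqref{eq:basic} also gives
$\|\hat\Theta-\Theta\|_\F\le2\|N\|_\F$. If the entries of $X$ merely have bounded fourth
moments, each of the at most $9pqk_1k_2$ nonzero entries of $N$ has second moment
$\precsim1/n$. With Step 1, this is the bound $R\precsim k_1k_2/n+b$ of ZSK.
\end{remark}

\subsection{Proof of Theorem \ref{T:main}}
Since $\nu+\gamma\le3k_1k_2/n$, taking $r=1$ in \eqref{eq:r} gives $R\precsim k_1k_2/n+b$.
Next put $\mu=(pk_1+qk_2)/n=pq\,\nu$. The inequality $n\mu\ge2\sqrt{pqk_1k_2}$ and the
constraint $k_1k_2\le4pq$ give
\[
\frac{k_1k_2}{n}\le\mu,\qquad
\frac1{n^2}\le\frac{k_1k_2}{n^2}\le\mu\nu\le2\Big(\frac{pk_1^2}{qn^2}+\frac{qk_2^2}{pn^2}\Big).
\]
So $r=2$ gives $R\precsim\nu+\mu\nu+b$ under Scenario (ii), and the same bound plus $1/n$
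under Scenario (i). Finally, $\nu+\mu\nu\precsim\nu$ when $\mu\precsim1$, and
$\nu+\mu\nu\precsim\mu\nu$ otherwise.\qed

\subsection{Proof of Theorem \ref{T:low}}
If two laws $\mathbb P,\mathbb P'$ of the sample have Kullback--Leibler divergence at most
$1/2$, then $\int d\mathbb P\wedge d\mathbb P'\ge1/2$ by Pinsker's inequality. For any real
statistic $T$ and numbers $\theta,\theta'$, it follows that
\begin{equation}\label{eq:two}
\tfrac12\big\{\E_{\mathbb P}(T-\theta)^2+\E_{\mathbb P'}(T-\theta')^2\big\}
\ge(\theta-\theta')^2/8 .
\end{equation}
Let $c=\min\{1/8,(1-\varepsilon_0)/2,C_1\}$, so that $[1-2c,1+2c]$ lies in both
$[\varepsilon_0,1/\varepsilon_0]$ and $[3/4,5/4]$. Every law used below is a mixture of
centered Gaussian laws with covariance at most $2I_{pq}$. It therefore satisfies
$\Pr(|y^\T x|>t)\le e^{-t^2/4}$ for unit vectors $y$.

\medskip\noindent{\bf (a)}
Let $\vecc(X)$ be $N(0,2I_{pq})$ with probability $\theta/2$ and $0$ otherwise. Its
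covariance is $I_q\otimes\theta I_p$. Compare $\theta=1+c/\sqrt n$ with $\theta'=1$. The
divergence for one observation is that between two Bernoulli laws, and is at most their
$\chi^2$ divergence $c^2/n$. For the sample it is at most $c^2\le1/2$. Applying
\eqref{eq:two} to each of the $pq$ diagonal entries gives
$R^*(\mathcal P)\ge c^2/(8n)$.

\medskip\noindent{\bf (b)}
Let $k=\lfloor nq\varphi_1\rfloor\ge1$ and $\beta=c(nq)^{-1/2}$, so that
$\beta\le ck^{-\alpha_1-1}$. Take centered Gaussian data with $\Sigma_2^*=I_q$ and
$\Sigma_1^*=I_p+\beta\Omega$, where $\Omega$ ranges over the symmetric $0$--$1$ matrices
that vanish for $|l-m|\ge k$. As $\|\beta\Omega\|_2\le2k\beta\le2c$, these laws belong to
$\mathcal P\cap\mathcal G$. The sample consists of $nq$ independent $N(0,\Sigma_1^*)$
columns.

Suppose that $\Sigma,\Sigma'$ are two such choices of $\Sigma_1^*$ that differ only at
$(l,m)$ and $(m,l)$. The eigenvalues $\lambda_j$ of
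$(\Sigma')^{-1/2}(\Sigma-\Sigma')(\Sigma')^{-1/2}$ satisfy
$\sum_j\lambda_j^2\le4\beta^2\le1/16$. The divergence between the two samples is thus
\[
\frac{nq}2\sum_j\{\lambda_j-\log(1+\lambda_j)\}\le\frac{nq}2\sum_j\lambda_j^2
\le2c^2\le\frac12 .
\]
Average the risk over all $\Omega$, and apply \eqref{eq:two} to each entry with $|l-m|<k$
in each of the $q$ diagonal blocks of $\Sigma^*$. There are at least $pqk$ such entries, so
the average risk is at least $k\beta^2/8\ge c^2\varphi_1/16$. Exchanging rows and columns
gives the bound with $\varphi_2$.\qed

\subsection{Proof of Corollary \ref{C}}
The stated bandwidth satisfies $k_1/(qn)\le4\varphi_1$. Its contribution to $b$ is zero, at
most $\varphi_1$, or at most $n^{-2}$, according to which of the three terms attains the
minimum. The same holds for $k_2$, so $\nu+b\precsim\varphi_1+\varphi_2+n^{-2}$. Also
$\nu+1/n\precsim n^{-1/2}$, since $\varphi_a\le n^{-1/2}$, and $k_1k_2/n\le4n^3$. With $r=11$,
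the last term of \eqref{eq:r} is therefore $\precsim n^{-2}$, and
$R\precsim\varphi_1+\varphi_2+\gamma$. If $p\wedge q\precsim n$, then
$\varphi_1+\varphi_2\ge1/\{n(p\wedge q)\}\succsim n^{-2}$, so under Scenario (ii) the term
$\gamma$ is absorbed. Theorem \ref{T:low} supplies the matching lower bounds.\qed

\end{document}
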